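# Computing the averaged STDP rates of an excitatory network with a bistable gain is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction. 2 Model and notations. 3 Complexity of the weight equation. 4 A sufficient condition for tractability. 5 Application to one free weight. 6 Discussion. Annex.

## Abstract

In Helson's stochastic model of Spike Timing Dependent Plasticity (STDP), slow plasticity turns the synaptic weights into a Markov jump process. Its rates are averages over the stationary law of $N$ binary neurons, and the known way to compute them inverts matrices of size $2^N$. We determine how far this can be improved in the worst case.

Fix a common gain $\xi$ that is positive, bounded, nondecreasing, Lipschitz and efficiently computable. Fix also a recovery rate for which a homogeneous population can be bistable. Then approximating one jump rate within a fixed constant is PSPACE-complete. This holds for purely excitatory networks with bounded total input weights and weight increment $N^{-2}$. Under the Gap Exponential Time Hypothesis, the time needed is $2^{\Theta(N)}$. If $\xi$ is strictly increasing and the STDP curve satisfies two explicit inequalities, it is also PSPACE-hard to decide whether a single free weight is ergodic or diverges, the other weights being frozen.

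When $\xi(x)/x$ is nonincreasing, the rates can instead be approximated in randomized polynomial time. Every other gain in our class is hard once the recovery rate is large enough.

## 1 Introduction

Mathematical studies of STDP often separate two time scales. The neurons are taken to be in equilibrium, and the weights move according to averages over this equilibrium. Helson [1] carried this out for a recurrent stochastic Wilson–Cowan network with discrete weights. Robert and Vignoud [2, 3] proved averaging principles for a single synapse and studied the limit dynamics.

Two difficulties are left open in [1]. First, the invariant measure of the neurons is not explicit, and the jump rates come from linear systems of size $2^N$ that change with the weights. Second, only sufficient conditions for stability are given in general. A finer criterion is obtained for two neurons and one free weight. More recently, Helson, Tanré and Veltz [4] described this invariant measure as intractable and turned to a mean-field limit. To our knowledge, no lower bound supports this description so far.

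There are good reasons to hope that the problem is easy. The neurons are identical and excitatory, so the dynamics is monotone. Their rates are bounded above and below, so each neuron is constantly disturbed by noise. The equilibrium does not remember the initial state. Finally, marginals of the closest reversible model, the ferromagnetic Ising model, can be approximated with an NP oracle, as for any explicit Gibbs measure [5].

We prove that, under a bistability assumption on the gain, the averaged rates are nevertheless PSPACE-complete to approximate. Under the Gap Exponential Time Hypothesis, the exponent $N$ in the method of [1] is optimal up to a constant factor (Theorem 3.1). We then identify the gains for which hardness occurs at large recovery rate (Corollary 4.2). Finally, we transfer the lower bound to the stability of one free weight, for a range of parameters that includes values simulated in [1] (Theorem 5.1).

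PSPACE-hardness is known for deterministic threshold networks with a prescribed update schedule [6, 7, 8]. These proofs run a machine step by step, which is difficult to arrange without synchronization or negation. We use one time scale for each quantifier of a Boolean formula. Rare fluctuations try the two values of a variable, the faster scales evaluate the rest of the formula, and slower memories record how often the answer was positive.

## 2 Model and notations

#### Neuron model

The state of the network is $V\in\{0,1\}^N$. The weight from $i$ to $j\ne i$ is $w^{ij}\in\{\Delta w,2\Delta w,\dots\}$, and $w^{ii}=0$. Neuron $i$ has input $x_i=\sum_jw^{ji}V^j$. It jumps from 0 to 1 (a spike) at rate $\xi(x_i)$, and from 1 to 0 at rate $\beta$. The time since its last spike is $S^i$. For fixed $w$, the process $(S,V)$ has a unique invariant law $\pi^w$ [1]. We write $\mu^w$ for its marginal in $V$.

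#### Plasticity rule

Let $p^\pm(s)=A_\pm e^{-s/\tau_\pm}$ with $0<A_\pm\le1$. In the limit of slow plasticity [1, Section 4], the weight $w^{ij}$ increases by $\Delta w$ at rate $r^+_{ij}$. If $w^{ij}>\Delta w$, it decreases by $\Delta w$ at rate $r^-_{ij}$. Here

$$r^+_{ij}(w)=\mathbb E_{\pi^w}\big[\xi(x_j)(1-V^j)\,p^+(S^i)\big],\qquad r^-_{ij}(w)=\mathbb E_{\pi^w}\big[\xi(x_i)(1-V^i)\,p^-(S^j)\big].\tag{1}$$

The first assumption below is in force throughout.

**Assumption 2.1.** The constants $\beta,A_\pm,\tau_\pm$ are positive rationals. The gain $\xi:[0,\infty)\to(0,\infty)$ is bounded, nondecreasing and Lipschitz. For rational $x$, the value $\xi(x)$ can be computed to $k$ binary digits in time polynomial in $k$ and the length of $x$.

We put $\alpha_m=\xi(0)$, $\alpha_M=\sup\xi$ and $g=\xi/(\xi+\beta)$. Thus $g(x)$ is the mean activity of a neuron with constant input $x$.

**Assumption 2.2 (bistability).** There are $0<x<x'$ with $g(x)/x<g(x')/x'$. Equivalently,

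$$\beta\Big(\frac{x}{\xi(x)}-\frac{x'}{\xi(x')}\Big)>x'-x.\tag{2}$$

#### The computational problem

The parameters $\xi,\beta,A_\pm,\tau_\pm$ are fixed, and only the network varies.

**Definition 2.3.** An instance of $\mathrm{RATE}(K,\rho_0,\rho_1)$ is a weight matrix $w$ on $N$ neurons with $\Delta w=N^{-2}$ and $\sum_jw^{ji}\le K$ for all $i$. It is promised that $r^-_{12}(w)\le\rho_0$ or $r^-_{12}(w)\ge\rho_1$. The task is to decide which holds.

We use the Gap Exponential Time Hypothesis (Gap-ETH) [9, 10] in its bounded-occurrence form, to which it reduces by [11].

> There are $\delta_0,c_0\in(0,1)$ and an integer $\Lambda$ such that no algorithm solves the following problem in time $O(2^{c_0n})$. Given a 3-CNF formula with $n$ variables, each occurring at most $\Lambda$ times, decide whether it is satisfiable or every assignment violates at least $\delta_0n$ clauses.

## 3 Complexity of the weight equation

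This section proves our main result, and Assumption 2.2 holds in all of it.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, there are rationals $K$ and $0<\rho_0<\rho_1$ such that:*

1. *$\mathrm{RATE}(K,\rho_0,\rho_1)$ is PSPACE-complete under polynomial-time many-one reductions.*
2. *It can be solved in time $2^{O(N)}$. Under Gap-ETH, there is $c>0$ such that it cannot be solved in time $O(2^{cN})$.*

We first build logical gates and random clocks in the stationary network. We then assemble them in two ways, one for each lower bound. The upper bounds are proved in the Annex.

#### Notations

Give each neuron two independent Poisson processes. Its *off marks* have rate $\beta$ on $\mathbb R$ and set $V^i=0$. Its *on marks* $(t,z)$ have unit intensity on $\mathbb R\times[0,\alpha_M]$ and set $V^i=1$ if $z\le\xi(x_i(t-))$. Almost surely, there are arbitrarily early unit intervals in which every neuron has an off mark and no on mark. Hence the marks determine a stationary process, and we work with this process. For copies driven by the same marks, larger initial states and larger inputs give larger states.

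A *population* $P$ is a set of neurons. Its *activity* $u_P(t)$ is the fraction of them in state 1. Distinct populations are disjoint. To give a neuron the input $\lambda u_P$, we assign it weight $\lambda/|P|$ from each member of $P$.

We describe networks by *ideal* weights, which are nonnegative rationals and are zero unless specified. Each actual weight $w^{ij}$, $i\neq j$, is the least multiple of $N^{-2}$ strictly above the ideal one. So each input exceeds its ideal value by an amount in $[0,\sigma]$, where $\sigma=1/N$. Adding idle neurons makes $\sigma$ as small as required.

### 3.1 Gates and latches

**Proposition 3.2.** *For each $\eta>0$ there are an integer $D_0$ and constants $C,\kappa>0$ with the following property. To each population $P$ and integer $k$ one can attach an event, called a* fault *of $P$ in $[k,k+1]$. It has probability at most $Ce^{-\kappa|P|}$ and depends only on the marks of $P$ in $[k+1-D_0,k+1]$. If it does not occur, $t\in[k,k+1]$, and all inputs of $P$ lie in $[x,x']$ throughout $[t-D_0,t)$, then*

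$$g(x)-\eta\le u_P(t)\le g(x')+\eta.$$

*Proof.* Choose finitely many rates $a\in[\alpha_m,\alpha_M]$, endpoints included, such that the numbers $a/(a+\beta)$ have gaps at most $\eta/4$. For each $a$, run two copies of $P$ with constant firing rate $a$. They start at time $k+1-D_0$ from all zeros and from all ones. If $e^{-\beta(D_0-1)}\le\eta/4$, their expected activities on $[k,k+1]$ are within $\eta/4$ of $a/(a+\beta)$.

Cut $[k,k+1]$ into finitely many cells of length at most $\eta/(8(\alpha_M+\beta))$. Declare a fault in either of two cases:

- at an endpoint of a cell, the activity of some copy differs from its mean by more than $\eta/4$;
- in some cell, more than a fraction $\eta/4$ of the neurons have a mark.

The neurons of each copy are independent, so Hoeffding's inequality gives the probability bound. Without a fault, each copy stays within $3\eta/4$ of $a/(a+\beta)$. Compare $P$ with the copies having the nearest rates below $\xi(x)$ and above $\xi(x')$. ∎

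The function $g(x)/x$ is locally Lipschitz and is not nonincreasing. It therefore has a positive derivative at some $x_0>0$. Set

$$m_0=g(x_0),\qquad J=x_0/m_0,\qquad G(u)=g(Ju).$$

Then $G(m_0)=m_0$, $G'(m_0)>1$, $G(0)>0$ and $G(1)<1$. Let $0<m_-<m_0<m_+<1$ be the nearest fixed points on each side. We have

$$G(u)<u\ \text{ on }(m_-,m_0),\qquad G(u)>u\ \text{ on }(m_0,m_+).\tag{3}$$

Fix $0<\varepsilon\le(m_+-m_-)/260$. An activity is *high* if it is within $\varepsilon$ of $m_+$, and *low* if it is within $\varepsilon$ of $m_-$.

**Proposition 3.3.** *For each threshold $\theta\in[0,1]$ there are integers $d,D$ and $\sigma_0>0$ with the following property. Let $u(t)$ be a convex combination of activities. There is a* comparator *reading $u$, made of populations $P_0,\dots,P_d$ of any chosen size, with bounded total input weights and output $u_{P_d}$. If $\sigma\le\sigma_0$ and these populations have no fault during $[t-D,t]$, then the output at time $t$:*

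- *lies in $[m_--\varepsilon,m_++\varepsilon]$;*
- *is high if $u\ge\theta+\varepsilon$ throughout $[t-D,t)$;*
- *is low if $u\le\theta-\varepsilon$ throughout $[t-D,t)$.*

*The combination $u$ may involve the output itself.*

*Proof.* Let $\gamma=\min(m_0-m_-,m_+-m_0)$. Population $P_0$ has no ideal input. Population $P_1$ has ideal input

$$J\gamma\,u+\frac{J(m_0-\gamma\theta)}{g(0)}\,u_{P_0},$$

whose two coefficients are positive. For $l\ge2$, population $P_l$ has ideal input $Ju_{P_{l-1}}$.

Put $\Gamma_l(v)=G^{\circ l}(m_0+\gamma(v-\theta))$. This function is nondecreasing and maps $[0,1]$ into $[m_-,m_+]$. By (3), we can choose $d\ge2$ with $|\Gamma_d(\theta\pm\varepsilon)-m_\pm|\le\varepsilon/2$.

Apply Proposition 3.2 with a small $\eta$, replace the three coefficients by positive rationals within $\eta$, and set $D=dD_0$. The activity of $P_0$ is $g(0)+O(\eta+\sigma)$. Suppose that $u\ge v$ throughout $[t-D,t)$. Since $g$ is Lipschitz and nondecreasing, induction on $l$ gives

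$$u_{P_l}\ge\Gamma_l(v)-O(\eta+\sigma)\quad\text{on }[t-(d-l)D_0,\,t].$$

The implied constant does not depend on $\eta$ or $\sigma$. The matching upper bound holds when $u\le v$. Choose $\eta$ and $\sigma_0$ so that the errors are at most $\varepsilon/2$, and use $v=0$, $v=1$ and $v=\theta\pm\varepsilon$. ∎

Each construction uses a fixed finite set of thresholds. We take common constants $D,\sigma_0,C,\kappa$ for all of them.

Let $1\le j\le k\le65$. A *gate* "$j$ among $k$" is a comparator that reads the mean of $k$ comparator outputs, with threshold $m_-+(j-\frac12)(m_+-m_-)/k$. Since $(m_+-m_-)/(2k)\ge2\varepsilon$, the following rule holds in the absence of faults.

**(G)** The gate is high at time $t$ if at each time of $[t-D,t)$ at least $j$ inputs are high. It is low if at each such time at least $k-j+1$ inputs are low.

This gives AND, OR and majority gates. A *latch* is a gate "2 among 3" that reads its own output and two external inputs. In the absence of faults it obeys the following rule.

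**(L)** If both external inputs are high on $[t-2D,t]$, and one of them stays high until $t'$, then the latch is high on $[t,t']$. The same holds with "low".

Indeed, by (G) the latch is high on $[t-D,t]$. Its path is a right-continuous step function. At a first time in $(t,t']$ where it is not high, two of its inputs would have been high for the preceding $D$ time units. This contradicts (G).

### 3.2 Random clocks

We need rare upward and downward pulses of prescribed frequencies. They come from small self-excited populations.

Choose a rational $J'$ close to $J$, and put

$$\Psi(u)=\int_0^u\ln\frac{(1-v)\,\xi(J'v)}{\beta v}\,dv.$$

For $J'=J$, the integrand has the sign of $G(v)-v$. By (3) and continuity, we can fix $J'$ and $\varepsilon_0,\kappa_0>0$ such that

$$\Psi(u)\le\min\{\Psi(m_-),\Psi(m_+)\}-3\kappa_0\qquad\text{whenever }|u-m_0|\le\varepsilon_0.\tag{4}$$

From now on $\varepsilon\le\varepsilon_0$. A *coin* is a population of size $M$, with ideal weight $J'/M$ between distinct members and no other ideal input. With ideal weights, its number of active neurons is a birth and death chain. Its invariant law is

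$$\varpi(k)\ \propto\ \binom Mk\beta^{-k}\prod_{l<k}\xi(J'l/M)=\exp\big(M\Psi(k/M)+O(\ln M)\big).\tag{5}$$

Set $\chi_+=\varpi\{k>m_0M\}$, $\chi_-=1-\chi_+$ and $\chi_*=\min(\chi_+,\chi_-)$. Since $\Psi$ is bounded, we can fix an integer $C_0$ such that $H=2^{C_0M}$ satisfies, for large $M$,

$$\min\Big\{\chi_*,\ e^{-\kappa_0M},\ \big((1-e^{-\beta})e^{-\alpha_M}\big)^M\Big\}\ge H^{-1/4}.\tag{6}$$

**Proposition 3.4.** *Let $M$ be large and $\sigma\le H^{-2}$. For each interval $I=[t,t+M^2]$ there are events $E_\pm(I)$, depending only on the marks of the coin in $[t-H,t+M^2]$, such that*

$$\mathbb P(E_\pm(I))\ge\chi_\pm-e^{-\kappa_0M}\chi_*.$$

*On $E_\pm(I)$, the activity $u$ of the coin in the actual network satisfies $\pm(u-m_0)\ge\varepsilon_0$ throughout $I$.*

*Proof.* At time $t-H$, start two isolated copies of the coin with ideal weights. The lower copy starts from all zeros. The upper copy starts from all ones and receives the extra input $H^{-2}$. They bound both the actual coin and the stationary ideal coin. Let $E_+(I)$ be the event that the lower activity is at least $m_0+\varepsilon_0$ on $I$. Let $E_-(I)$ be the event that the upper activity is at most $m_0-\varepsilon_0$ on $I$.

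The copies meet after a unit interval in which all their neurons have an off mark and no on mark. While equal, they separate at rate $O(MH^{-2})$. By (6), they differ somewhere on $I$ with probability at most

$$\exp(-H^{3/4})+O(M/H)=o(e^{-\kappa_0M}\chi_*).$$

By (4) and (5), the band $|k/M-m_0|\le\varepsilon_0$ has $\varpi$-measure at most $e^{-2\kappa_0M}\chi_*$. In stationarity, the flux into the band equals the flux out of it. So the stationary ideal coin visits the band during $I$ with probability at most

$$\big(1+M^3(\alpha_M+\beta)\big)e^{-2\kappa_0M}\chi_*=o(e^{-\kappa_0M}\chi_*).$$

If it does not visit the band, it stays on its initial side. ∎

Put $B=H^3$. For $s\in\mathbb Z$, *slot* $s$ is the time interval $[2H(s-1),2Hs]$.

**Definition 3.5.** An *up-clock of frequency $f$* is a circuit of coins and comparators, with two events for each slot $s$: the clock *rings*, and the clock is *quiet*. For different slots these events are time shifts of one another. They depend only on the marks of the clock's own coins in slots $s-1$ and $s$, and

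$$\mathbb P(\text{rings})\ge f/B,\qquad\mathbb P(\text{not quiet})\le f.$$

Provided that its comparators have no fault in these two slots:

- if it rings, its output is high during the last $4D$ time units of the slot;
- if it is quiet, its output is low throughout the slot and the preceding $2D$ time units.

A *down-clock* is defined by exchanging high and low.

Nothing is assumed about a slot in which neither event occurs. Slots of equal parity give independent events. Hence, for any given set of $\ell$ slots,

$$\mathbb P(\text{not quiet in some slot})\le\ell f,\qquad\mathbb P(\text{rings in no slot})\le e^{-\ell f/(2B)}.\tag{7}$$

**Proposition 3.6.** *Let $M$ be large, $\sigma\le H^{-2}$, and let $q$ be an integer with $1\le q\le e^{\kappa_0M/2}$. There are up-clocks and down-clocks of frequency $B^{-q}$ with at most $H$ coins and $2H$ comparators. Their circuits can be computed in time polynomial in $H$.*

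*Proof.* We build the up-clock. Let $f'=B^{-q}/(4H)$, and choose $L$ with

$$\chi_+^L\le f',\qquad\chi_+^{L-1}\ge f'/2.$$

Then $(L-1)\chi_-\le\ln(2/f')=O(qM)$, so $L\le H$ by (6). To find $L$, compute from (5) an approximation $\tilde\chi$ of $\chi_+$ with relative error $H^{-2}$, and take the least $L$ with $\tilde\chi^L\le3f'/4$.

Let $\eta=e^{-\kappa_0M}\chi_*$. Since $\chi_+\chi_-\ge\chi_*/2$,

$$L\eta/\chi_+\le e^{-\kappa_0M}\big(1+2\ln(2/f')\big)=o(1).$$

Consequently $(\chi_+-\eta)^L\ge\chi_+f'/4\ge B^{-q-1}$ and $(\chi_++\eta)^L\le2f'$.

Read each of $L$ coins by a comparator with threshold $m_0$, and join the outputs by a balanced tree of AND gates. The total delay is at most $D(1+C_0M)\le M^2-4D-1$.

Say that the clock rings if all coins satisfy $E_+$ on the last $M^2$ time units of the slot. This has probability at least $(\chi_+-\eta)^L$. Say that it is quiet if, for each of the $2H$ unit intervals $[k-1,k]$ of the slot, some coin satisfies $E_-([k-M^2,k])$. This fails with probability at most $2H(\chi_++\eta)^L\le B^{-q}$. The required behaviour of the output follows from (G).

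For the down-clock, exchange the signs and use OR gates. ∎

### 3.3 One time scale for each quantifier

Deciding the truth of

$$\Phi=Q_ny_n\cdots Q_1y_1\ \varphi(y_1,\dots,y_n),\qquad Q_k\in\{\exists,\forall\},$$

with $\varphi$ in conjunctive normal form, is PSPACE-complete [12]. By adding unused variables, we may assume that $n$ is large and that $\varphi$ has at most $n$ occurrences of literals.

**Proposition 3.7.** *Fix $t_0>0$ and a small $\varepsilon$. From $\Phi$ one can compute in polynomial time a network with a gate $Y$ that has the following property. With probability $1-o(1)$ as $n\to\infty$, the gate $Y$ is high throughout $[-t_0,0]$ if $\Phi$ is true, and low throughout $[-t_0,0]$ if $\Phi$ is false.*

*Proof.* Take coins of size $M=\lceil4\kappa_0^{-1}\ln n\rceil$. Then $H$ and $B$ are polynomial in $n$, and Proposition 3.6 applies to all $q\le n^2$. All comparator populations have size $n^2$. Put $T_k=B^{109k+1}$.

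**Step 1: the network.** Each variable $y_k$ is represented by two latches $X_k^0$ and $X_k^1$, called *rails*. Let $Y_0$ be the output of a circuit of binary AND and OR gates for $\varphi$, in which $y_k$ is replaced by $X_k^1$ and $\neg y_k$ by $X_k^0$.

Suppose that $Q_k=\exists$, and write $T=T_{k-1}$. Level $k$ has the following parts, and every clock has its own coins.

- Each rail $X_k^b$ is a latch. Its external inputs are an up-clock of frequency $B^{-21}/T$ and a down-clock of frequency $B^{-1}/T$.
- There are 65 further latches, called *registers*. The first external input of a register is the AND of $Y_{k-1}$ and an up-clock of frequency $B^{-78}/T$. The second is a down-clock of frequency $B^{-105}/T$.
- The gate $Y_k$ takes the majority of the registers.

If $Q_k=\forall$, exchange up-clocks with down-clocks and replace the AND gates of the level by OR gates. Finally, set $Y=Y_n$.

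At an existential level, each rail is rarely high, and both are high together far more rarely. The frequencies of the registers are chosen to separate these two orders of magnitude.

**Step 2: the induction hypothesis.** For $y=(y_{k+1},\dots,y_n)$, let $\Phi_k(y)$ be the truth value of $Q_ky_k\cdots Q_1y_1\,\varphi$. Say that $y$ is *asserted* if $X_j^{y_j}$ is high for all $j>k$. Say that it is *unopposed* if $X_j^{1-y_j}$ is low for all $j>k$. We prove the following by induction on $k$.

> For each $y$ there are events $\mathcal G_k(y,s)$, $s\in\mathbb Z$, which are time shifts of one another and have probability at least $1-B^{-32}$. The event $\mathcal G_k(y,s)$ depends only on the marks, in slots $(s-T_k,s]$, of the coins of levels at most $k$. Suppose that it occurs and that there is no fault in these slots.
>
> - If $\Phi_k(y)$ is true and $y$ is asserted throughout these slots, then $Y_k$ is high throughout slot $s$.
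> - If $\Phi_k(y)$ is false and $y$ is unopposed throughout these slots, then $Y_k$ is low throughout slot $s$.

For $k=0$, take the sure event. The claim follows from (G), because the circuit has delay at most $nD\le2H$.

Now let $Q_k=\exists$ and $T=T_{k-1}$. We define two events for the rail $X_k^b$.

- $\mathrm{Hi}_b(s)$: its up-clock rings in some slot of $(s-2T,s-T]$, and its down-clock is quiet in all of $(s-2T,s]$.
- $\mathrm{Lo}_b(s)$: its down-clock rings in some slot of $(s-B^4T,s-T]$, and its up-clock is quiet in all of $(s-B^4T,s]$.

By (L), these events make the rail respectively high and low in slots $(s-T,s]$. By (7),

$$\mathbb P(\mathrm{Hi}_b)\ge\big(1-e^{-B^{-22}/2}\big)(1-2/B)\ge B^{-23},\qquad\mathbb P(\mathrm{Lo}_b^{\,c})\le e^{-B}+B^{-17}\le B^{-16}.$$

In each of the next two steps we define a stationary sequence of events $\mathcal A(s)$. The event $\mathcal A(s)$ depends only on slots $[s-B^4T,s]$, and the sequence is independent of the coins of the level-$k$ registers. The number of occurrences in $\ell$ consecutive slots thus has variance at most $\ell B^4T$. For $\ell\ge B^{104}T$, Chebyshev's inequality gives

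$$\mathbb P\Big(\big|\text{fraction of the }\ell\text{ slots where }\mathcal A\text{ occurs}-\mathbb P(\mathcal A)\big|>B^{-32}\Big)\le B^{-36}.\tag{8}$$

**Step 3: $\Phi_k(y)$ is true.** Choose $b$ such that $\Phi_{k-1}(b,y)$ is true, and put

$$\mathcal A(s)=\mathrm{Hi}_b(s)\cap\mathcal G_{k-1}((b,y),s).$$

Then $\mathbb P(\mathcal A)\ge B^{-23}-B^{-32}$. Take $\ell=B^{104}T$. Outside the event in (8), $\mathcal A$ occurs in at least $B^{-24}\ell=B^{80}T$ slots of $[s-\ell,s)$. If $y$ is asserted, the induction hypothesis makes $Y_{k-1}$ high in each of these slots.

Call a register *successful* if its up-clock rings in one of these slots and its down-clock is quiet in all of $[s-\ell,s]$. By (G) and (L), a successful register is then high in slot $s$. Given the sequence $\mathcal A$, the successes of the registers are independent. Outside the event in (8), each fails with probability at most

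$$e^{-B/2}+(\ell+1)B^{-105}/T\le2/B.$$

**Step 4: $\Phi_k(y)$ is false.** Put

$$\mathcal A(s)=\big(\mathrm{Lo}_0(s)\cup\mathrm{Lo}_1(s)\big)\cap\mathcal G_{k-1}((0,y),s)\cap\mathcal G_{k-1}((1,y),s).$$

The events $\mathrm{Lo}_0$ and $\mathrm{Lo}_1$ are independent, so $\mathbb P(\mathcal A^c)\le3B^{-32}$. If $y$ is unopposed and $\mathrm{Lo}_{1-b}$ occurs, then $(b,y)$ is unopposed. Both $\Phi_{k-1}(0,y)$ and $\Phi_{k-1}(1,y)$ are false, so $Y_{k-1}$ is then low in the slots where $\mathcal A$ occurs.

Take $\ell=B^{108}T$. Outside the event in (8), $\mathcal A$ fails in at most $B^{-31}\ell=B^{77}T$ slots of $(s-\ell,s]$. Call a register *successful* if its up-clock is quiet in all these exceptional slots and its down-clock rings in some slot of $(s-\ell+1,s)$.

For a successful register, one input of the AND gate is low in each slot of $(s-\ell,s]$. The AND gate is therefore low in slots $(s-\ell+1,s]$, and (L) makes the register low in slot $s$. Given the sequence $\mathcal A$, the successes are again independent. Outside the event in (8), each fails with probability at most $B^{-1}+e^{-B}\le2/B$.

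**Step 5: conclusion.** In both cases, let $\mathcal G_k(y,s)$ be the event that the deviation in (8) does not occur and at least 33 registers are successful. It uses only slots in $(s-T_k,s]$, and for large $B$,

$$\mathbb P(\mathcal G_k^{\,c})\le B^{-36}+2^{65}(2/B)^{33}\le B^{-32}.$$

It remains to account for the delay of the majority gate. A successful register has both external inputs high, or both low, during the last $3D$ time units of a slot before $s$. By (L), it takes its value at least $D$ time units before slot $s$ begins. So (G) gives the claim for $Y_k$.

For $Q_k=\forall$, exchange high with low and true with false. Rules (G) and (L) and the bounds (7) are invariant under this exchange. If $\Phi_{k-1}(b,y)$ is false for some $b$, Step 3 applies with the rare event that $X_k^{1-b}$ is low. If both values are true, Step 4 applies with the typical event that one of the rails is high. This completes the induction.

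For $k=n$, the assignment $y$ is empty, so it is both asserted and unopposed. The slots $(-T_n,0]$ have total length $e^{O(n\ln n)}$, and there are polynomially many populations. The probability of any fault in these slots is at most $e^{O(n\ln n)-\kappa n^2}=o(1)$. Finally, slot 0 contains $[-t_0,0]$, and polynomially many idle neurons ensure $\sigma\le H^{-2}$. ∎

### 3.4 A construction of linear size

**Proposition 3.8.** *Fix $\delta_0\in(0,1)$, $\Lambda$, $t_0$ and a small $\varepsilon$. From a formula as in Gap-ETH, one can compute in polynomial time a network of $O(n)$ neurons with a gate $Y$ that has the following property. With probability $1-o(1)$, the gate $Y$ is high throughout $[-t_0,0]$ if the formula is satisfiable, and low throughout $[-t_0,0]$ if every assignment violates at least $\delta_0n$ clauses.*

*Proof.* Put $\delta=\delta_0/(11\Lambda)$ and $q=\lceil3/\delta\rceil$. Assume $6\varepsilon\le\delta(m_+-m_-)/(\Lambda+1)$. This time $M$ is a large constant, so $H$ and $B$ are constants too, with $2H\ge t_0$.

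**Step 1: a detector.** Let $\mathcal S$ be a family of nonempty sets of size at most 3, on at most $2n$ points, with $n\le|\mathcal S|\le(\Lambda+1)n$. Let $h$ be the least size of a set of points meeting all of them.

Give each point an up-clock of frequency $B^{-q}$. Give each set an OR gate reading the clocks of its points. These clocks and gates are the *components*, and there are at most $(\Lambda+3)n$ of them. A component is *faulty* at slot $s$ if one of its comparators has a fault in slot $s-1$ or $s$. For a given $s$, these events are independent of one another and of the coins. Choose $\phi>0$ with

$$(1-\phi)^{\Lambda+3}\ge B^{-1},\qquad2^{\Lambda+3}\phi^{\varepsilon}\le B^{-2q}.$$

Populations of a large constant size make each component faulty with probability at most $\phi$.

The output of the detector is one further comparator. It reads the mean of the OR gates and has threshold $m_+-3\varepsilon$. Suppose for now that this comparator has no fault.

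The detector *rings* if no component is faulty and all clocks of a fixed minimum hitting set ring. All OR gates are then high for the last $3D$ time units of the slot, and the output is high for the last $2D$. Since $n+h\le3n\le q\delta n$,

$$\mathbb P(\text{rings})\ge B^{-n-(q+1)h}\ge B^{-q(h+\delta n)}.\tag{9}$$

The detector is *quiet* if at most $h-2\delta n$ clocks are not quiet and at most $\varepsilon n$ components are faulty. A union bound gives

$$\mathbb P(\text{not quiet})\le4^nB^{-q(h-2\delta n)}+2^{(\Lambda+3)n}\phi^{\varepsilon n}\le B^{-q(h-3\delta n)}.\tag{10}$$

Suppose that it is quiet. Collect the points whose clock is faulty or not quiet, together with one point from each set whose gate is faulty. This gives at most $h-\delta n$ points, so they miss at least $\delta n$ sets. The gates of the missed sets are low during the slot and the preceding $D$ time units. During that time, the mean of all the gates is at most

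$$m_++2\varepsilon-\frac{\delta(m_+-m_-)}{\Lambda+1}\le m_+-4\varepsilon.$$

So the output is low throughout the slot.

Both events depend only on slots $s-2$, $s-1$ and $s$. Using down-clocks, AND gates and the threshold $m_-+3\varepsilon$ gives a *dual detector*, with the same properties for high and low exchanged.

**Step 2: a race between two detectors.** Take the $2n$ literals as points. Take as sets the clauses and the $n$ pairs $\{y_i,\neg y_i\}$. If the formula is satisfiable, then $h=n$. A hitting set of size $n+e$ contains both literals of exactly $e$ variables, so it yields an assignment violating at most $\Lambda e$ clauses. In the second case of the proposition, therefore, $h\ge(1+11\delta)n$.

Let $Y$ be a latch. Its first external input is the detector for this family. Its second is the dual detector for $\lceil(1+5\delta)n\rceil$ distinct singletons. Put $R=B^{qn}$. By (9) and (10), we have the following bounds per slot for large $n$.

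- If the formula is satisfiable, the first detector rings with probability at least $R^{-1-\delta}$. The second fails to be quiet with probability at most $R^{-1-2\delta}$.
- In the other case, the second detector rings with probability at least $R^{-1-7\delta}$. The first fails to be quiet with probability at most $R^{-1-8\delta}$.

Consider the slots $[-\ell,0]$, with $\ell=\lceil R^{1+3\delta/2}\rceil$ in the first case and $\ell=\lceil R^{1+15\delta/2}\rceil$ in the second. Every third slot gives an independent trial. With probability $1-o(1)$, the appropriate detector rings before slot 0 while the other is quiet in all these slots. Rule (L) gives the required value of $Y$.

Finally, give the latch and the two output comparators populations of size $C'n$. For a large constant $C'$, they have no fault in the last $R^2$ slots with probability $1-o(1)$. The network has $O(n)$ neurons, and $\sigma\le H^{-2}$ for large $n$. ∎

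### 3.5 From the network to the jump rates

Define

$$\nu(a)=\frac{a\beta}{a+\beta},\qquad F_\pm(a)=A_\pm\tau_\pm\Big(1-\frac{a\tau_\pm}{1+a\tau_\pm}\cdot\frac{\beta\tau_\pm}{1+\beta\tau_\pm}\Big).\tag{11}$$

Add two neurons, numbered 1 and 2, to either of the networks above. Their ideal inputs are $K_1$ and $K_2$ times the output of $Y$. They have no ideal outgoing weights.

**Proposition 3.9.** *Fix a rational $K_1>0$ and $\eta>0$. Let $a=\xi(K_1m_+)$ for a true or satisfiable formula, and $a=\xi(K_1m_-)$ in the other case. One can choose $K_2,t_0,\varepsilon$ so that, for large $n$ and for every value of $w^{12}$,*

$$\big|r^+_{12}-\nu(a)\nu(\alpha_M)F_+(a)\big|\le\eta,\qquad\big|r^-_{12}-\nu(a)\nu(\alpha_M)F_-(\alpha_M)\big|\le\eta,$$

*and $|\mu^w(V^1=1)-a/(a+\beta)|\le\eta$.*

*Proof.* First consider two independent stationary neurons with constant firing rates $a$ and $\alpha_M$. For rate $a$, the interspike interval $\Theta$ is a sum of independent exponential variables of rates $a$ and $\beta$. The time since the last spike has density $\nu(a)\mathbb P(\Theta>s)$. Hence

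$$\mathbb E\,p^\pm(S)=\nu(a)F_\pm(a),\qquad\mathbb E[a(1-V)]=\nu(a).$$

For these two neurons, (1) therefore gives exactly the stated values.

Drive them with the marks of neurons 1 and 2, and let $\eta'>0$. Choose an integer $K_2$ with $\xi(K_2m_-/2)\ge\alpha_M-\eta'$. For small $\varepsilon$, with probability $1-o(1)$, the actual firing rates are within $\eta'$ of $a$ and $\alpha_M$ throughout $[-t_0,0]$. This holds for every $w^{12}$, since that weight only adds to the input of neuron 2.

Except with probability $4\eta't_0$, neither neuron has an on mark in $[-t_0,0]$ whose height is within $\eta'$ of its constant rate. With probability tending to 1 as $t_0\to\infty$, each has in this interval an off mark followed by an on mark of height at most $\alpha_m$. On these events, $(S^1,S^2,V^1,V^2)$ takes the same value at time 0 in both systems. The integrands in (1) are bounded. It remains to take $t_0$ large and then $\eta'$ small. ∎

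The main theorem now follows.

*Proof of Theorem 3.1.* Since $g(Jm_\pm)=m_\pm$, a rational $K_1$ close to $J$ satisfies $\xi(K_1m_-)<\xi(K_1m_+)$. The function $\nu$ is strictly increasing, so the two target values for $r^-_{12}$ in Proposition 3.9 are different. Choose rationals $\rho_0<\rho_1$ strictly between them, and take $\eta$ small.

In both constructions, the total input weight of every neuron is bounded by a constant $K$. Proposition 3.7 gives PSPACE-hardness. Proposition 3.8 has $N=O(n)$, so it gives the lower bound under Gap-ETH. The upper bounds are Proposition A.1. ∎

*Remark 1.* The same proof shows that the marginal $\mu^w(V^1=1)$ is PSPACE-hard to approximate within a constant. Suppose that $\mu^w(v)$ had a formula computable in polynomial time up to a normalizing constant, as a Gibbs measure does. Approximate counting [5] would then estimate this marginal in randomized polynomial time with an NP oracle. So under Assumption 2.2 no such formula exists, unless the polynomial hierarchy collapses.

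## 4 A sufficient condition for tractability

Some condition on the gain is needed in Theorem 3.1. The next result covers, in particular, every concave gain, however large the weights are.

**Proposition 4.1.** *Suppose that $\xi(x)/x$ is nonincreasing on $(0,\infty)$. For every $\beta$, $N$, $w$ and initial state $v$,*

$$\|\mathbb P_v(V_t\in\cdot)-\mu^w\|_{TV}\le2Ne^{-\alpha_mt}.$$

*The rates (1) can be approximated within $\eta$, with probability at least $2/3$, in time polynomial in $1/\eta$ and the length of $w$.*

*Proof.* Sample the path of a copy $\bar V$ started from all ones, with inputs $\bar x_i$. Given this path, construct $V\le\bar V$ from $v$ as follows.

- When $\bar V^i$ jumps to 0, set $V^i=0$.
- When $\bar V^i$ jumps to 1, set $V^i=1$ with probability $\xi(x_i)/\xi(\bar x_i)$.
- While $(\bar V^i,V^i)=(1,0)$, let $V^i$ jump to 1 at rate $\xi(x_i)$.

Then $V$ has the correct jump rates. Let $d_i(t)=\mathbb P(V^i_t\ne\bar V^i_t\mid\bar V)$, which vanishes when $\bar V_t^i=0$. Between jumps of $\bar V$, we have $d_i'\le-\alpha_md_i$. Just after $\bar V^i$ jumps to 1, we have $d_i=0$ if $\bar x_i=0$. Otherwise,

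$$d_i=\mathbb E\Big[1-\frac{\xi(x_i)}{\xi(\bar x_i)}\,\Big|\,\bar V\Big]\le\mathbb E\Big[1-\frac{x_i}{\bar x_i}\,\Big|\,\bar V\Big]=\frac{\sum_jw^{ji}\bar V^jd_j}{\sum_jw^{ji}\bar V^j}\le\max_{j\neq i}d_j.$$

Hence $\max_id_i(t)\le e^{-\alpha_mt}$. Apply this both to $v$ and to a stationary initial state to obtain the bound.

Now simulate from $v$ for a time $t+t'$. With probability at least $1-2Ne^{-\alpha_mt}$, the run can be coupled to agree in $V$ with a stationary run from time $t$ on. For each neuron, the two runs then have the same last spike, or both have $S\ge t'$. So their values of $p^\pm(S)$ differ by at most $e^{-t'/\tau_\pm}$. It suffices to average the integrands in (1) over $O(\eta^{-2})$ runs of duration $O(\ln(N/\eta))$. These runs use polynomially many marks in expectation, so inverse-polynomial numerical precision is enough. ∎

**Corollary 4.2.** *Each gain satisfying Assumption 2.1 falls into exactly one of two cases.*

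1. *The ratio $\xi(x)/x$ is nonincreasing. Then the rates can be approximated in randomized polynomial time for every $\beta$.*
2. *It is not. Then the conclusions of Theorem 3.1 hold for every sufficiently large rational $\beta$.*

*Proof.* The first case is Proposition 4.1. In the second, the bracket in (2) is positive for some $x<x'$, so (2) holds for large $\beta$. ∎

## 5 Application to one free weight

Following [1, Section 5.2], freeze all weights except $w^{12}$. This weight is then a birth and death process with rates $r^\pm_{12}$. For two neurons, [1] classifies it by comparing the limits of the two rates, when these limits differ. We consider the same question for $N$ neurons.

**Theorem 5.1.** *Suppose that Assumptions 2.1 and 2.2 hold, that $\xi$ is strictly increasing, and that*

$$F_+(\alpha_M)<F_-(\alpha_M)<F_+(\alpha_m).\tag{12}$$

*There is $c>0$ such that, given the frozen weights with $\Delta w=N^{-2}$, it is PSPACE-complete to distinguish the following two cases.*

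- *$r^+_{12}-r^-_{12}\le-c$ for all values of $w^{12}$, and the free weight is positive recurrent.*
- *$r^+_{12}-r^-_{12}\ge c$ for all values of $w^{12}$, and the free weight is transient.*

*Under Gap-ETH, the time needed to distinguish them is $2^{\Omega(N)}$, in the sense of Theorem 3.1.*

*Proof.* By (11), $F_+$ is continuous and strictly decreasing. By (12), there is $x_*>0$ with $F_+(\xi(x_*))=F_-(\alpha_M)$. Choose a rational $K_1$ with $K_1m_-<x_*<K_1m_+$. By Proposition 3.9, for all $w^{12}$ the drift $r^+_{12}-r^-_{12}$ is within $2\eta$ of

$$\nu(a)\nu(\alpha_M)\big(F_+(a)-F_-(\alpha_M)\big).$$

This number is negative for $a=\xi(K_1m_+)$ and positive for $a=\xi(K_1m_-)$. Taking $\eta$ small gives $c$ and both lower bounds.

A drift at most $-c$ gives positive recurrence by Foster's criterion. A drift at least $c$ gives $r^-_{12}/r^+_{12}\le1-c/\alpha_M$, and hence transience. Membership in PSPACE follows by applying Proposition A.1 at one value of $w^{12}$. ∎

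#### Parameters from the simulations of [1]

The ten-neuron simulation in [1] uses $A_+=0.8$, $A_-=0.9$ and $\beta=1$. For that simulation, the sigmoid of [1, Section 5.1] is

$$\xi(x)=0.01+\frac{0.5}{1+49e^{-0.3x}}.$$

In our notation, $\alpha_m=0.02$ and $\alpha_M=0.51$. Condition (2) holds because $4/\xi(4)>95$ and $15/\xi(15)<45$. With the windows $\tau_+=17$ and $\tau_-=34$ used elsewhere in [1],

$$F_+(0.51)\approx2.08\ <\ F_-(0.51)\approx2.50\ <\ F_+(0.02)\approx10.3.$$

Theorems 3.1 and 5.1 therefore both apply.

For the two-neuron sigmoid $0.01+1/(1+99e^{-0.3x})$, the choice $x=7$, $x'=9$ gives (2) for $\beta\ge0.12$. We do not cover the value $\beta=0.1$ used with that sigmoid in [1].

## 6 Discussion

#### Mathematical results

Averaging removes the neurons from the state space, but their complexity remains in the coefficients of the weight equation. The difficulty does not come from a nearly critical drift, since in Theorem 5.1 the drift is bounded away from zero uniformly in $N$. Under the hypotheses of that theorem, and unless P = PSPACE, every polynomial-time sufficient condition for ergodicity of one free weight misses some networks with uniformly negative drift.

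#### Limitations and future work

Our lower bounds concern worst-case weight matrices. We do not show that plasticity typically produces them. The increment $\Delta w$ decreases with $N$, which keeps the compulsory all-to-all connections from saturating the neurons. Theorem 5.1 does not address recurrence when all weights are free. For a given $\beta$, the complexity remains open when $g(x)/x$ is nonincreasing but $\xi(x)/x$ is not.

#### Relation to previous work

The closest hardness results for monotone dynamics are those of Goles, Montealegre, Salo and Törmä [6] and of Chistikov, Lisowski, Paterson and Turrini [7]. They concern noiseless majority networks with a deterministic schedule. Sharma and Srivastava [8] treat deterministic synchronous neural circuits. Bhatnagar, Bogdanov and Mossel [13] prove hardness of diagnosing convergence for Markov chains specified by general circuits. Baeumer and Kresin [14] show that stationarity of signed ReLU Hawkes processes is undecidable, using inhibition and unbounded rates. Theorem 3.1 concerns the equilibrium of an asynchronous, monotone system with one fixed neuron type and uniformly positive, bounded rates. We know of no earlier PSPACE-hardness result in this setting.

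Several ingredients are classical:

- Reliable gates made of noisy populations go back to von Neumann [15].
- The latch is Muller's C-element [16].
- Two rails per variable are the usual way to remove negations [17].
- Random choices were related to quantifiers by Papadimitriou [18].
- The metastability of a coin is that of the bistable Wilson–Cowan population [19].
- The condition in Proposition 4.1 is the sublinearity condition from the theory of positive fixed points [20].

Our contribution is to combine them in a hierarchy of rare pulses that evaluates quantifiers in equilibrium, together with its linear-size variant.

#### Conclusion

For the bistable gains considered here, the averaged rates of [1] are as hard to approximate as any problem solvable in polynomial space. Under Gap-ETH, their exponential cost is of the right order. An efficient theory of the slow weights must therefore restrict the neuron parameters or the class of weight matrices.

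## Annex

### A The upper bounds

**Proposition A.1.** *Under Assumption 2.1, for fixed $\eta>0$, each rate in (1) can be computed within $\eta$ in time $2^{O(N)}$ times a polynomial in the length of $w$. It can also be computed within $\eta$ in polynomial space.*

*Proof.* Consider $r^-_{ij}$, the other rate being similar. Add a bit $Z$ that is set to 1 at each spike of $j$ and is reset to 0 at rate $1/\tau_-$. Given the past of $V$, we have $Z=1$ with probability $e^{-S^j/\tau_-}$. Hence

$$r^-_{ij}=A_-\,\mathbb E\big[\xi(x_i)(1-V^i)Z\big].$$

The chain $(V,Z)$ is irreducible on $m=2^{N+1}$ states. By the Markov chain tree theorem, its stationary probabilities are proportional to the principal minors of order $m-1$ of minus its generator. Each minor is a sum of products of $m-1$ jump rates. So a relative error $\eta'/m$ in the rates changes the stationary probabilities by a relative error $O(\eta')$. It is thus enough to compute each rate to $O(N)$ binary digits, which takes polynomial time.

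Integer determinants can be computed in polynomial time. They also have uniform circuits of polylogarithmic depth [21], and so can be computed in polylogarithmic space [22]. Apply this to the minors, recomputing matrix entries whenever they are needed. The time bound and the space bound follow. ∎
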